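# Block thresholding for density estimation: an elementary proof of local and global adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chicken and Cai showed that a wavelet density estimator which thresholds blocks of $\log n$ coefficients attains both the minimax rate over perturbed Besov classes and the optimal adaptive rate at a point. We give a short proof of both results that uses no concentration theorem. It applies to bounded, compactly supported wavelets with enough vanishing moments, and to densities bounded by $A$ (and compactly supported, for the global rate). The threshold constant must be at least an explicit multiple of $A$ and of the truncation constant. The constants fixed in Chicken and Cai's proof meet these conditions. Their printed statement has the truncation constant inverted, and we show that the global bound can fail in that form.

*AMS subject classification:* primary 62G07; secondary 62G20

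*Keywords:* Adaptive estimation; Besov space; Block thresholding; Density estimation; Oracle inequality

## 1. Introduction

An estimator $\hat f$ of a density $f$, based on a sample $X_1,\dots,X_n$, may be judged by its global risk $E\|\hat f-f\|_2^2$ or by its local risk $E(\hat f(x_0)-f(x_0))^2$. When the smoothness $s$ is unknown, the benchmark for the first is $n^{-2s/(2s+1)}$. For the second it is $(\log n/n)^{2s/(2s+1)}$; see Lepski [12] and Brown and Low [1].

Term-by-term wavelet thresholding of densities was studied by Donoho et al. [9]. Hall et al. [10] obtained the global rate without a logarithmic loss by using blocks of about $(\log n)^2$ coefficients. In Gaussian regression, Cai [2,3] developed block oracle inequalities and found that blocks of length $\log n$ serve both risks. Chicken and Cai [7, Theorems 1 and 3] established this simultaneous adaptivity for densities. Their proof divides each risk into many terms, applies and integrates Talagrand's inequality [14], and takes one of its principal estimates from [10].

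Later treatments of the global risk are more modular. Chesneau [5] reduces it to a moment condition and a concentration condition. He verifies the latter for random design regression by Talagrand's inequality in [4], and treats densities in [6]. Closest in form to our argument is the work of Klopp and Noskov [11] on soft thresholding of eigenspaces on a manifold. They combine a deterministic bound for one block with a vector Bernstein inequality to obtain an $L^2$ oracle inequality, with an unspecified universal constant in the threshold.

The present paper proves the two adaptivity theorems of [7] from two short lemmas. The first controls the noise in a block, starting from $e^y\le 1+y+y^2$ and averaging over a ball. The averaging device is borrowed. Nested balls are used in this way by Zhivotovskiy [15, proof of Proposition 2], following the PAC-Bayesian method of Catoni, and Liu et al. [13] use an average over the sphere. The second lemma is an oracle inequality in the spirit of [2,11], but it holds for every subset of a block. The whole block gives the global theorem, and a single coefficient gives the local one. In each case only geometric series remain to be summed.

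The argument needs no empirical process theory, no higher moment inequality and no integration of tails. It also gives numerical conditions on the threshold and weakens the smoothness required of the perturbation. It covers the pointwise Hölder class as defined in [7], where the proof is written for uniformly Hölder functions. We do not treat the convolution kernel variant or the lower bound for longer blocks [7, Theorems 2 and 4].

Section 2 fixes the wavelets and function classes, and Section 3 defines the estimator. Section 4 states the theorems and compares their constants with those of [7]. The proofs are in Section 5.

## 2. Wavelets and function spaces

Let $\phi$ and $\psi$ be bounded father and mother wavelets vanishing outside $[-\sigma,\sigma]$. Write $\phi_j(x)=\phi(x-j)$ and $\psi_{ij}(x)=2^{i/2}\psi(2^ix-j)$. For $i\ge0$ and $j\in\mathbb Z$ these functions form an orthonormal basis of $L^2(\mathbb R)$; see [8]. Let $K(x,y)=\sum_j\phi_j(x)\phi_j(y)$ and $K_i(x,y)=2^iK(2^ix,2^iy)$. As in [7], we assume

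$$
\int K(x,y)\,dy=1,\qquad K_{i+1}(x,y)-K_i(x,y)=\sum_j\psi_{ij}(x)\psi_{ij}(y), \tag{1}
$$

and $\int x^k\psi(x)\,dx=0$ for $0\le k\le N-1$, where $N\ge1$. Put

$$
\kappa^2=\sup_x\sum_j\psi(x-j)^2<\infty .
$$

The coefficients of $f$ are $\alpha_j=\int f\phi_j$ and $\beta_{ij}=\int f\psi_{ij}$. By (1), the partial sums of the wavelet series, taken level by level, are $\int K_i(x_0,y)f(y)\,dy$. They tend to $f(x_0)$ if $f$ is continuous at $x_0$, since $K$ is bounded and vanishes for $|x-y|>2\sigma$.

The class $F^s_{p,q}(M,L)$ consists of the functions supported in $[-L,L]$ with

$$
\|(\alpha_j)_j\|_{\ell^p}+\Big\|\Big(2^{i(s+1/2-1/p)}\|(\beta_{ij})_j\|_{\ell^p}\Big)_{i\ge0}\Big\|_{\ell^q}\le M .
$$

Set $\tau=(s+1/2)^{-1}$. The perturbed class $\tilde V_{s_1}(F^s_{2,q}(M,L))$ of [7,10] consists of the sums $f=f_1+f_2$ with $f_1\in F^s_{2,q}(M,L)$ and $f_2\in F^{s_1}_{\tau,q}(M,L)$. Whatever the value of $q$, the coefficients $\beta'_{ij}$ of $f_1$ and $\beta''_{ij}$ of $f_2$ satisfy

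$$
\sum_j|\beta'_{ij}|^2\le M^22^{-2is},\qquad \sum_j|\beta''_{ij}|^\tau\le M^\tau2^{-i\tau(s_1-s)}. \tag{2}
$$

Let $s^*$ be the largest integer strictly below $s$. The local Hölder class $\Lambda^s(M,x_0,\delta)$ is defined by

$$
|f^{(s^*)}(x)-f^{(s^*)}(x_0)|\le M|x-x_0|^{s-s^*}\quad\text{for }|x-x_0|<\delta .
$$

Finally, $B_\infty(A)$ denotes the set of densities with $\|f\|_\infty\le A$.

## 3. The estimator

Let $n\ge3$, and let $l$ be $\log n$ rounded to an integer in either direction. Given a threshold constant $c>0$ and a truncation constant $D>0$, put

$$
t=(cl/n)^{1/2},\qquad R=\lfloor\log_2(Dn/l)\rfloor .
$$

The empirical coefficients are $\hat\alpha_j=n^{-1}\sum_m\phi_j(X_m)$ and $\hat\beta_{ij}=n^{-1}\sum_m\psi_{ij}(X_m)$. At each level $i\le R$, partition $\mathbb Z$ into blocks of $l$ consecutive integers. For a block $B$ at level $i$, write

$$
\theta_B=(\beta_{ij})_{j\in B},\qquad \hat\theta_B=(\hat\beta_{ij})_{j\in B},\qquad \tilde\theta_B=(\tilde\beta_{ij})_{j\in B}=\hat\theta_B\,I(\|\hat\theta_B\|>t),
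$$

where $\|\cdot\|$ is the Euclidean norm. The estimator is

$$
\hat f=\sum_j\hat\alpha_j\phi_j+\sum_{i=0}^R\sum_j\tilde\beta_{ij}\psi_{ij}. \tag{3}
$$

A block is thus kept when its mean squared empirical coefficient exceeds $c/n$, as in [7, (11)].

## 4. Local and global adaptivity

Both theorems concern the same estimator, under the condition

$$
c\ge 25A\qquad\text{and}\qquad c\ge36\kappa^2D. \tag{4}
$$

**Theorem 1.** *Let the wavelets be as in Section 2, assume (4), and fix $\eta,M,L>0$. There is a constant $C$ such that for all $n\ge3$, $\eta\le s\le N$, $s_1\ge s+\eta$ and $q\ge1$,*

$$
\sup_{f\in\tilde V_{s_1}(F^s_{2,q}(M,L))\cap B_\infty(A)}E\|\hat f-f\|_2^2\le Cn^{-2s/(2s+1)} .
$$

**Theorem 2.** *Let the wavelets be as in Section 2, assume (4), and fix $\eta,M,\delta>0$. There is a constant $C$ such that for all $n\ge3$, $\eta\le s\le N$ and $x_0\in\mathbb R$,*

$$
\sup_{f\in\Lambda^s(M,x_0,\delta)\cap B_\infty(A)}E(\hat f(x_0)-f(x_0))^2\le C(\log n/n)^{2s/(2s+1)} .
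$$

The ranges in [7] are $1/2<s<N$ and $s_1-s>s/(2s+1)$. They are covered by $\eta=1/4$.

It remains to compare (4) with the constants of [7]. These involve a function $Q$ with $|K(x,y)|\le Q(x-y)$ and the positive universal constants $C_1,C_2$ of Talagrand's inequality. Put

$$
c(\gamma)=12.5A\big(\gamma C_2\|Q\|_2+\|Q\|_1C_1^{-1/2}\big)^2 .
$$

The statement in [7] has the threshold $c(1)$, and the proof arrives at $c(\sqrt{12})$. The proof truncates at $2^R\le D_cn/l$, with $D_c$ given by [7, (26)]. Substituting $c(\sqrt{12})$ there gives

$$
D_c^{-1/2}=\frac{2L\|Q\|_2}{\|Q\|_1^2}\Big\{\sqrt{24}\,C_2\|Q\|_2\big(A^{1/2}-(4L)^{-1/2}\big)+(2A/C_1)^{1/2}\|Q\|_1\Big\}. \tag{5}
$$

We may suppose $2LA\ge1$, since otherwise no density on $[-L,L]$ is bounded by $A$.

**Proposition 1.** *If $2LA\ge1$, then (4) holds for all $c\ge c(1)$ and $0<D\le D_c$.*

Theorems 1 and 2 therefore contain Theorems 1 and 3 of [7], with either threshold and with the truncation used in their proof.

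**Remark.** The printed statement in [7] takes $D$ from its formula (35). That formula is $1/D_c$, except that $L^{-1/2}$ appears in place of $(4L)^{-1/2}$, and the proof inverts it in the next line. If one keeps $L^{-1/2}$ in (5), the proof of Proposition 1 is unchanged provided $AL\ge1$. The inversion, however, is essential. The printed $D$ tends to infinity with $L$ while $c$ stays fixed, and the next result shows that the global bound then fails.

**Proposition 2.** *Fix $c,\epsilon>0$ and a bounded density $f$ which is constant and positive on some interval. If $D$ is sufficiently large, then $E\|\hat f-f\|_2^2\ge n^{-\epsilon}$ for all large $n$.*

Such an $f$ can be chosen smooth and compactly supported, so that for suitable $M$ and $A$ it lies in the class of Theorem 1 for all large $L$.

## 5. Proofs of theorems

Sections 5.1–5.3 contain the complete proofs of Theorems 1 and 2. There we assume (4) and $f\in B_\infty(A)$. The letter $C$ denotes constants depending only on the wavelets and on $N,\eta,A,c,D,M,L,\delta$. For fixed $n$ both risks are bounded uniformly in $f$, so we may take $n$ large. Note that $e^{-l}\le e/n$.

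### 5.1. Preliminaries

Since $Eg(X_1)^2\le A\|g\|_2^2$ for every $g$, each empirical coefficient has variance at most $A/n$. Fix a block $B$ at a level $i\le R$, drop the subscript $B$, and put $Z=\hat\theta-\theta$.

**Lemma 1.** $\;E\|Z\|^2I(\|Z\|>8t/9)\le t^2e^{-l}$.

**Proof.** For $u$ in the unit ball of $\mathbb R^l$, let $g=\frac{6l}{nt}\sum_{j\in B}u_j\psi_{ij}$. Cauchy–Schwarz, orthonormality and (4) give

$$
g^2\le\frac{36l}{cn}\,\kappa^22^i\le\frac{36\kappa^2D}{c}\le1,\qquad Eg(X_1)^2\le\frac{36l}{cn}A\le\frac{36l}{25n}.
$$

As $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{g(X_1)}\le\exp\{Eg(X_1)+Eg(X_1)^2\}$. By independence,

$$
E\exp\Big\{\frac{6l}{t}\langle u,Z\rangle\Big\}=\Big(Ee^{g(X_1)-Eg(X_1)}\Big)^n\le e^{36l/25}. \tag{6}
$$

For $z\ne0$, the ball of radius $1/4$ centred at $3z/(4\|z\|)$ lies in the unit ball and fills a fraction $4^{-l}$ of it. By Jensen's inequality on this small ball, the average of $e^{\langle u,z\rangle}$ over the unit ball is at least $4^{-l}e^{3\|z\|/4}$. This also holds for $z=0$. Take $z=6lZ/t$ and $V=\|Z\|/t$. Averaging (6) over $u$ gives

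$$
Ee^{9lV/2}\le4^le^{36l/25}\le e^{3l}.
$$

If $V>8/9$, then $V^2\le e^{2V-2}\le e^{9V/2-4}\le e^{l(9V/2-4)}$. Hence $EV^2I(V>8/9)\le e^{-4l}e^{3l}=e^{-l}$. ∎

For $J\subseteq B$, let $\|x\|_J$ be the Euclidean norm of the coordinates of $x$ in $J$.

**Lemma 2.** *For every $J\subseteq B$,*

$$
\big(E\|\tilde\theta-\theta\|_J^2\big)^{1/2}\le\min(\|\theta\|_J,t)+(A|J|/n)^{1/2}I(\|\theta\|>t/9)+te^{-l/2}. \tag{7}
$$

**Proof.** For every sample,

$$
\|\tilde\theta-\theta\|_J\le\min(\|\theta\|_J,t)+\|Z\|_JI(\|\theta\|>t/9)+\|Z\|I(\|Z\|>8t/9).
$$

Indeed, if the block is kept, the left side is $\|Z\|_J$. Since $\|\theta\|+\|Z\|>t$, one of the indicators equals one.

If the block is discarded, the left side is $\|\theta\|_J$. When this is at most $t$, the first term suffices. Otherwise the first two terms add up to $t+\|Z\|_J\ge\|\hat\theta\|_J+\|Z\|_J\ge\|\theta\|_J$.

Now apply Minkowski's inequality, the variance bound and Lemma 1. ∎

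The coefficients above level $R$ are estimated by zero. They obey a bound of the same form, because $|\beta_{ij}|\le A\|\psi\|_12^{-i/2}\le Ct$ for $i>R$. Thus

$$
|\beta_{ij}|\le C\min(|\beta_{ij}|,t)\qquad(i>R). \tag{8}
$$

### 5.2. Proof of Theorem 1

Put $r=2s/(2s+1)$, and define $i_s$ by $2^{i_s}\le n^{1/(2s+1)}<2^{i_s+1}$. For large $n$ we have $i_s\le R$. Taking $J=B$ in (7) and using $(Al/n)^{1/2}\le t/5$ gives

$$
E\|\tilde\theta_B-\theta_B\|^2\le C\min(\|\theta_B\|,t)^2+Ct^2/n. \tag{9}
$$

By Parseval's identity, the risk is the sum of the risks of the coefficients. Basis functions vanishing on $[-L,L]$ contribute nothing. The $\hat\alpha_j$ therefore contribute at most $C/n$, and at most $C(1+2^i/l)$ blocks matter at level $i$. So $t^2$ times the number of such blocks at levels $0,\dots,k$ is at most

$$
C\{l(k+1)+2^k\}/n .
$$

For $k=R$ this is bounded, so the last terms in (9) total at most $C/n$. For $k=i_s$ it is at most $Cn^{-r}$. Together with (8), this gives

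$$
E\|\hat f-f\|_2^2\le Cn^{-r}+C\sum_{i>i_s}\sum_B\min(\|\theta_B\|,t)^2,
$$

where above level $R$ each coefficient counts as a block by itself.

Write $\theta_B=\theta_B'+\theta_B''$ according to $f=f_1+f_2$. Since $\tau<2$,

$$
\min(\|\theta_B\|,t)^2\le2\|\theta'_B\|^2+2t^{2-\tau}\|\theta''_B\|^\tau\le2\sum_{j\in B}|\beta'_{ij}|^2+2t^{2-\tau}\sum_{j\in B}|\beta''_{ij}|^\tau .
$$

Here $t^{2-\tau}=(cl/n)^r$. By (2), the double sum is at most

$$
C\sum_{i>i_s}\big\{2^{-2is}+(l/n)^r2^{-i\tau\eta}\big\}\le Cn^{-r}\big\{1+l^rn^{-2\eta/(2N+1)^2}\big\}\le Cn^{-r}. \qquad ∎
$$

### 5.3. Proof of Theorem 2

Suppose that the $\psi_{ij}$, $j\in J$, all vanish outside $[x_0-w,x_0+w]$. Then

$$
\sum_{j\in J}\beta_{ij}^2\le Cw^{2s+1}. \tag{10}
$$

To see this, let $P$ be the Taylor polynomial of $f$ at $x_0$ of degree $s^*\le N-1$. It is orthogonal to every $\psi_{ij}$, and $|f(x)-P(x)|\le M|x-x_0|^s$ for $|x-x_0|<\delta$. If $w<\delta$, apply Bessel's inequality to $f-P$ restricted to the interval. If $w\ge\delta$, use $\|f\|_2^2\le A$.

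At each level at most $2\sigma+1$ indices $j$ have $\psi_{ij}(x_0)\neq0$, and $|\psi_{ij}(x_0)|\le C2^{i/2}$. Apply (10) to such an index with $w=2\sigma2^{-i}$, and to its block $B$ with $w=(2\sigma+l)2^{-i}$. This gives

$$
|\beta_{ij}|\le C2^{-i(s+1/2)},\qquad\|\theta_B\|\le C(l2^{-i})^{s+1/2}.
$$

Define $h$ by $t=h^{s+1/2}$, so that $h^{2s}=(cl/n)^{2s/(2s+1)}$ is the desired rate. The second bound shows that $\|\theta_B\|>t/9$ is possible only if $2^i\le Cl/h$.

Expand $\hat f(x_0)-f(x_0)$ in its wavelet series and apply Minkowski's inequality. Use the variance bound for the $\hat\alpha_j$, (7) with $J=\{j\}$ for $i\le R$, and (8) for $i>R$. Then

$$
\begin{aligned}
\big\{E(\hat f(x_0)-f(x_0))^2\big\}^{1/2}\le{}&Cn^{-1/2}+C\sum_{i\ge0}2^{i/2}\min(2^{-i(s+1/2)},t)\\
&+Cn^{-1/2}\sum_{2^i\le Cl/h}2^{i/2}+Ctn^{-1/2}\sum_{i\le R}2^{i/2}.
\end{aligned}
$$

Splitting at $2^i=1/h$ bounds the second term by $C(th^{-1/2}+h^s)\le Ch^s$. The third is at most $C\{l/(nh)\}^{1/2}\le Cth^{-1/2}=Ch^s$. The fourth is at most $Cn^{-1/2}$, because $2^Rt^2\le cD$. Since $n^{-1/2}\le Ch^s$, the theorem follows. ∎

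### 5.4. Determination of constants

This subsection serves only for the comparison with [7].

**Proof of Proposition 1.** The first identity in (1) gives $\|Q\|_1\ge1$. The second gives

$$
\sum_j\psi(x-j)^2\le K_1(x,x)=\int K_1(x,y)^2dy\le2\|Q\|_2^2,
$$

so $\kappa^2\le2\|Q\|_2^2$.

Next, $C_1\le1/2$. Indeed, take the inequality that defines $C_1$ and $C_2$ [7, Theorem 5] for a class consisting of one function with symmetric values $\pm1$. It says that the mean $\bar\varepsilon_n$ of $n$ independent random signs satisfies

$$
P(\bar\varepsilon_n\ge\lambda+C_2H)\le\exp\{-nC_1\min(\lambda^2,\lambda)\}\qquad(\lambda,H>0).
$$

Put $\lambda=xn^{-1/2}$ and $H=n^{-1/2}$. The central limit theorem gives $1-\Phi(x+C_2)\le e^{-C_1x^2}$ for all $x>0$, where $\Phi$ is the standard normal distribution function. Letting $x\to\infty$ proves the claim. Hence

$$
c\ge12.5A\|Q\|_1^2/C_1\ge25A .
$$

Since $2LA\ge1$, the first term in braces in (5) is nonnegative. Dropping it gives

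$$
36\kappa^2D_c\le\frac{9C_1\|Q\|_1^2}{L^2A}\le36AC_1\|Q\|_1^2\le\frac{9A\|Q\|_1^2}{C_1}\le c. \qquad ∎
$$

**Proof of Proposition 2.** In this proof constants do not depend on $D\ge2$ or on $n$, and $n$ is large for the given $D$. Let $f=a>0$ on an interval. At least a constant multiple of $2^R$ of the windows $2^{-R}[j-\sigma,j+\sigma]$ lie in this interval, and for each of them $\beta_{Rj}=0$.

Since $\int\psi=0$ and $\psi\neq0$, there is $b>0$ such that $\{\psi\ge b\}$ has measure $p>0$. Put $\mu=n2^{-R}$ and $\nu=\lfloor(cl\mu)^{1/2}/b\rfloor+1$. Then $\mu\asymp l/D$ and $\nu\asymp lD^{-1/2}$.

For one of these windows, consider the event that exactly $\nu$ observations fall in $\{\psi_{Rj}\ge b2^{R/2}\}$ and the rest fall outside the window. Its probability is

$$
\binom n\nu(ap2^{-R})^\nu(1-2\sigma a2^{-R})^{n-\nu}\ge(ap\mu/\nu)^\nu e^{-4\sigma a\mu}\ge n^{-CD^{-1/2}\log D}.
$$

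On this event $\hat\beta_{Rj}\ge\nu b2^{R/2}/n>t$. The block is therefore kept, and the squared error in this coefficient exceeds $t^2$.

Summing over $j$ and using $2^Rt^2\ge cD/2$, the risk is at least a positive constant times $n^{-CD^{-1/2}\log D}$. The exponent tends to zero as $D\to\infty$. ∎
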